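# Stability Ordering of Positive Semi-Markov Jump Linear Systems via Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when making the sojourn times of a positive semi-Markov jump linear system more variable, in the convex order, can only reduce its stability. We consider irreducible system matrices of order at least two, an irreducible embedded chain, and sojourn time laws that depend only on the current mode. We show that the mean decay rate has this property for all values of the diagonal entries if and only if the chain is reversible and the matrices have a common positive diagonal symmetrizer. The same holds for every positive integer moment. With at least three modes, these detailed balance conditions guarantee the property for exactly the moments of order at least one in dimension two, and for exactly the positive integer moments in every higher dimension. For two modes in dimension two, the determinant of the commutator decides the property for all moments. As an application, under detailed balance and a posynomial parametrization, we reduce stability optimization against all laws with given means and bounded ranges to one convex program.

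## 1. Introduction

Semi-Markov jump linear systems are randomly switched systems whose sojourn times need not be exponentially distributed. Positive systems of this kind describe, for example, populations in fluctuating environments [1]. Their stability in integer moments is characterized by a spectral radius [2, 3]. Zhao, Ogura, and Sugimoto [4] used this characterization to maximize the mean decay rate by convex optimization. These results take the sojourn time laws as given.

The simulation in [4] raises a further question. With the mean sojourn times fixed, Weibull laws more regular than the exponential law improved the optimized decay rate, and less regular ones worsened it. Related comparisons exist for the almost sure growth rate. Hufton, Lin, and Galla [5] found numerically that a two-phenotype population grows faster under Markov switching than under periodic switching. Monmarché, Schreiber, and Strickler [6] compared these two types of switching by expansions for fast and slow environments, and found examples of both orderings. Monotonicity in the frequency of a periodic environment is known for symmetric dispersal [7], and the variability of infectious periods has been studied in pairwise epidemic models [8]. However, these works do not determine when the decay rate respects the ordering of arbitrary sojourn time laws by variability.

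In this paper, we show that the answer is detailed balance. For irreducible systems whose sojourn time laws depend only on the current mode, detailed balance is necessary for the ordering to hold for all diagonal entries, whichever moment is used. It is also sufficient for positive integer moments. We then determine the other moments for which it is sufficient, in every dimension and for every number of modes, with one exception: non-integer orders above one for two modes in dimension three. The proofs use the transfer operators of Kesten [9], their duality as developed in [10], and an argument of FitzGerald and Horn [11] on entrywise powers of matrices.

The rest of the paper proceeds as follows. Section 2 formulates the problem and states the results, and Section 3 proves them. Section 4 applies them to two-phenotype population models.

### Notations

Inequalities between vectors or matrices are entrywise. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the sum of the absolute values of the entries, $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $\delta_t$ for the unit mass at $t$. The symbol $\oplus$ forms block diagonal matrices. The relation $\asymp$ means equality up to factors bounded above and away from zero.

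A matrix is Metzler if its off-diagonal entries are nonnegative. An irreducible Metzler matrix $A_i$ has a Perron eigenvalue $\lambda_i$ with positive right and left eigenvectors $r_i$ and $l_i$, which we normalize by $l_i^\top r_i=1$. We have $e^{A_it}>0$ for $t>0$, and $e^{(A_i-\lambda_iI)t}\to r_il_i^\top$ as $t\to\infty$.

## 2. Main results

We consider the system

$$
\frac{dx}{dt}=A_{\sigma_k}x(t),\qquad t_k\le t<t_{k+1}=t_k+h_k,\qquad t_0=0,
$$

where $x(t)\in\mathbb R^n$ and $\{\sigma_k\}$ is a Markov chain on $\{1,\dots,N\}$ with transition matrix $P=[p_{ij}]$. Given this chain, the sojourn times $h_k$ are independent and $h_k$ has the law $\mu_{\sigma_k}$. We write $A=(A_1,\dots,A_N)$ and $\mu=(\mu_1,\dots,\mu_N)$. The following assumption is in force throughout.

**Assumption 1.** We have $n,N\ge2$, and:

1. Each $A_i$ is an irreducible Metzler matrix.
2. $P$ is irreducible and has zero diagonal.
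3. Each $\mu_i$ is a probability law on $(0,\infty)$ with finite mean.

Let $\pi$ be the stationary distribution of $P$. We take $x(0)=\mathbf 1$ and draw $\sigma_0$ from $\pi$. By positivity, the rates below then equal their worst values over all initial states and modes.

**Definition 2.** The *decay rate of order* $m\ge0$ is

$$
\gamma_m(\mu)=-\limsup_{t\to\infty}\frac{\log E[\|x(t)\|^m]}{mt}\quad(m>0),\qquad
\gamma_0(\mu)=-\lim_{t\to\infty}\frac{\log\|x(t)\|}{t}.
$$

The rate optimized in [4] is $\gamma_1$. By the Furstenberg–Kesten theorem [12] and the ergodic theorem, the limit $\gamma_0$ exists almost surely and

$$
\gamma_0(\mu)=-\frac{1}{E[h_0]}\lim_{k\to\infty}\frac{E[\log\|x(t_k)\|]}{k}. \tag{1}
$$

For laws $\alpha$ and $\alpha'$ with finite means, the *convex order* $\alpha\preceq\alpha'$ means that $\int\varphi\,d\alpha\le\int\varphi\,d\alpha'$ for every convex $\varphi\colon(0,\infty)\to\mathbb R$ (see [13]). The means then agree, and $\alpha'$ is the more variable law. We write $\mu\preceq\mu'$ if $\mu_i\preceq\mu_i'$ for all $i$.

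**Definition 3.** The pair $(A,P)$ is *$m$-monotone* if $\mu\preceq\mu'$ implies $\gamma_m(\mu)\ge\gamma_m(\mu')$.

Adding the same multiple of $I$ to all the matrices shifts all decay rates equally. Hence, if monotonicity fails, then after such a shift a stable system becomes unstable when its sojourn times are made more regular.

In the population model of [4], the treatment changes the diagonal entries of the matrices and leaves the other entries fixed. This leads to the following problem.

**Problem 4.** Find all chains $P$ and off-diagonal entries for which $(A,P)$ is $m$-monotone for every choice of the diagonal entries.

**Definition 5.** The pair $(A,P)$ is in *detailed balance* if $\pi_ip_{ij}=\pi_jp_{ji}$ for all $i,j$, and there is a diagonal matrix $\Omega$ with positive diagonal such that $\Omega A_1,\dots,\Omega A_N$ are symmetric.

This condition does not involve the diagonal entries.

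**Theorem 6.** *Fix $P$ and the off-diagonal entries of $A_1,\dots,A_N$. For each positive integer $m$, the following statements are equivalent:*

*(a) $(A,P)$ is $m$-monotone for every choice of the diagonal entries.*

*(b) $(A,P)$ is in detailed balance.*

*Moreover, (a) implies (b) for every real $m\ge0$.*

For two modes in the plane, monotonicity can be decided for each individual system. The quantity that decides it also appears in the comparison of deterministic periodic signals by Agrachev and Motta [14].

**Theorem 7.** *Let $n=N=2$ and $\Delta=\det(A_1A_2-A_2A_1)$. For each $m\ge0$, the pair $(A,P)$ is $m$-monotone if and only if $\Delta\ge0$. Furthermore, if $\mu\preceq\mu'$ and $\mu\ne\mu'$, then $\gamma_0(\mu)-\gamma_0(\mu')$ is positive, zero, or negative according as $\Delta$ is.*

For larger systems, the order of the moment matters. Let $\mathcal M(n,N)$ be the set of $m\ge0$ such that every pair in detailed balance, with dimension $n$ and $N$ modes, is $m$-monotone.

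**Theorem 8.** *We have*

$$
\mathcal M(n,N)=
\begin{cases}
[0,\infty), & n=N=2,\\
[1,\infty), & n=2,\ N\ge3,\\
\{1,2,3,\dots\}, & n\ge3,\ (n,N)\ne(3,2).
\end{cases}
$$

*In the remaining case, $\{1,2,3,\dots\}\subset\mathcal M(3,2)\subset[1,\infty)$.*

For example, with three states and three modes in detailed balance, extra variability never improves the decay of the first or second moment. It can improve the decay of the moment of order $3/2$.

We finally consider design when the laws are not known. As in [4], a posynomial is a finite sum of terms $c\theta_1^{a_1}\cdots\theta_\ell^{a_\ell}$ with $c>0$. Suppose that each $A_i(\theta)$ is a constant Metzler matrix plus a matrix whose entries are posynomials or zero. Let the cost $C$ be a posynomial, and let $\Theta=\{\theta>0:\phi_k(\theta)\le1\text{ for all }k\}$ for finitely many posynomials $\phi_k$.

Given $0<a_i<\bar h_i<b_i<\infty$, let $\mathcal U$ be the set of $\mu$ such that each $\mu_i$ is supported in $[a_i,b_i]$ and has mean $\bar h_i$. Let $\mu^\star$ be the member of $\mathcal U$ supported on the endpoints. Define a block matrix by

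$$
[\mathcal A^\star(\theta,g)]_{ij}=p_{ji}\int e^{(A_j(\theta)+gI)t}\,\mu_j^\star(dt).
$$

**Corollary 9.** *Assume that $(A(\theta),P)$ satisfies Assumption 1 and is in detailed balance for every $\theta\in\Theta$. Then $\mu^\star$ minimizes $\gamma_m$ over $\mathcal U$ for every $\theta\in\Theta$ and every positive integer $m$. Under the entrywise substitution $\theta=\exp[u]$, maximizing $\min_{\mu\in\mathcal U}\gamma_1$ over $\theta\in\Theta$ with $C(\theta)\le\bar C$ is equivalent to the convex problem*

$$
\begin{aligned}
\underset{u\in\mathbb R^\ell,\ g\in\mathbb R}{\text{minimize}}\quad&-g\\
\text{subject to}\quad&\log\rho(\mathcal A^\star(\exp[u],g))\le0,\\
&\log C(\exp[u])\le\log\bar C,\qquad \log\phi_k(\exp[u])\le0\ \text{ for all }k.
\end{aligned}
$$

## 3. Proof

We begin with five lemmas. Throughout this section, $\psi(z)=z^m$ if $m>0$, and $\psi(z)=\log z$ if $m=0$. We repeatedly use the fact that a convex function on $(0,\infty)$ with a finite limit at infinity is nowhere smaller than that limit.

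The first lemma expresses the decay rate through the switching instants. A discretization of this kind is used in [2] for integer moments and bounded sojourn times.

**Lemma 10.** *For $m>0$, let $S(g)=\sum_{k\ge0}E[e^{mgt_k}\|x(t_k)\|^m]$. Then $\gamma_m(\mu)=\sup\{g\in\mathbb R:S(g)<\infty\}$. If $S(g)<\infty$, then $\int e^{m(\lambda_i+g)t}\mu_i(dt)<\infty$ for all $i$.*

**Proof.** Let $V(g)=\int_0^\infty e^{mgt}E[\|x(t)\|^m]\,dt$. It is finite if $g<\gamma_m$. The integrand changes by at most a fixed factor on any unit interval. Hence $V(g)<\infty$ makes the integrand bounded, and so $g\le\gamma_m$. It remains to show that $V(g)$ and $S(g)$ are finite together.

Multiplication by $l_i^\top$ shows that $\|e^{A_it}x\|\asymp e^{\lambda_it}\|x\|$ uniformly in $t\ge0$ and $x\ge0$. Therefore

$$
V(g)\asymp\sum_kE\big[c_{\sigma_k}e^{mgt_k}\|x(t_k)\|^m\big],\qquad
c_i=\int\!\!\int_0^he^{m(\lambda_i+g)t}\,dt\,\mu_i(dh)\in(0,\infty].
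$$

Thus $V(g)<\infty$ implies $S(g)<\infty$. If $S(g)<\infty$, its term $k=1$ gives the last assertion of the lemma. Since the means are finite, every $c_i$ is then finite, and $V(g)<\infty$. ∎

Let $\mathcal S=\{x\ge0:\|x\|=1\}$.

**Lemma 11.** *Suppose that $m$ is a positive integer, or that $n=2$ and $m\ge1$. Let $B$ be a symmetric irreducible Metzler matrix and $\nu$ a finite measure on $\mathcal S$. Then $t\mapsto\iint(y^\top e^{Bt}x)^m\,\nu(dx)\nu(dy)$ is convex on $(0,\infty)$.*

**Proof.** Let $v_1>0,v_2,\dots,v_n$ be orthonormal eigenvectors of $B$ with eigenvalues $\beta_1,\dots,\beta_n$. Then

$$
G=y^\top e^{Bt}x=\sum_aG_a,\qquad G_a=e^{\beta_at}(v_a^\top x)(v_a^\top y).
$$

For integer $m$, the double integral equals

$$
\sum_{a_1,\dots,a_m}e^{(\beta_{a_1}+\dots+\beta_{a_m})t}\Big(\int\prod_{k=1}^mv_{a_k}^\top x\ \nu(dx)\Big)^2,
$$

which is convex.

Now let $n=2$ and $m\ge1$. Since $G>0$, $G_1>0$, and $(G^{m-1}-G_1^{m-1})G_2\ge0$, we have

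$$
\frac{d^2}{dt^2}G^m\ge mG^{m-1}(\beta_1^2G_1+\beta_2^2G_2)\ge m\beta_2^2\,G_1^{m-1}G_2 .
$$

For fixed $t$, the product $G_1^{m-1}G_2$ has the form $f(x)f(y)$. Its double integral is therefore nonnegative. ∎

**Lemma 12.** *For $m$ and $n$ as in Lemma 11, detailed balance implies $m$-monotonicity.*

**Proof.** Replacing $A_i$ by $\Omega^{1/2}A_i\Omega^{-1/2}$ does not change the decay rates, so we assume that the $A_i$ are symmetric. Let $\mu\preceq\mu'$, and suppose that $S(g)<\infty$ for $\mu'$. By Lemma 10, it suffices to show the same for $\mu$. After a common shift of the matrices, we may take $g=0$.

Set $\mu^s=(1-s)\mu+s\mu'$ for $s\in[0,1]$. Lemma 10 and the convex order give $\int e^{m\lambda_it}\mu_i^s(dt)<\infty$. We extend each continuous function $f$ on $\{1,\dots,N\}\times\mathcal S$ by $f(i,cx)=c^mf(i,x)$ for $c>0$, and define

$$
(\mathcal L_sf)(i,x)=\sum_jp_{ij}\int f(j,e^{A_it}x)\,\mu_i^s(dt).
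$$

This is a bounded positive operator on the continuous functions. It is affine in $s$, and $\mathcal L_s1$ is strictly positive. Following [9], we apply the Schauder–Tychonoff theorem to the map $\nu\mapsto\nu\mathcal L_s/\nu(\mathcal L_s1)$. This gives a probability measure $\nu=(\nu_1,\dots,\nu_N)$ and a number $\Lambda>0$ with $\nu\mathcal L_s=\Lambda\nu$. We call $\nu$ an eigenmeasure at $s$.

Every $\nu_i$ is nonzero because $P$ is irreducible. It is concentrated on positive vectors because $e^{A_jt}>0$. Since $(\min_ax_a)\mathbf 1\le x\le\mathbf 1$ on $\mathcal S$, we obtain, under the laws $\mu^s$,

$$
\Lambda^k=\nu(\mathcal L_s^k1)\asymp E[\|x(t_k)\|^m]\quad\text{uniformly in }k.
$$

Hence $\Lambda=\Lambda(s)$ is the same for all eigenmeasures at $s$, and $S(0)<\infty$ for $\mu^s$ exactly when $\Lambda(s)<1$. We shall prove that $\Lambda$ is nondecreasing.

Motivated by the duality in [10, Proposition 3.1], define

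$$
\mathcal B_s(\nu,\tilde\nu)=\sum_i\frac1{\pi_i}\iiint(y^\top e^{A_it}x)^m\,\mu_i^s(dt)\,\nu_i(dx)\,\tilde\nu_i(dy).
$$

This form is symmetric, jointly weakly continuous, and positive on pairs of eigenmeasures. Lemma 11 gives $(\mathcal B_1-\mathcal B_0)(\nu,\nu)\ge0$.

Let $\nu$ and $\tilde\nu$ be eigenmeasures at $s'$ and $s$, respectively. The equation for $\nu$ gives

$$
\Lambda(s')\mathcal B_s(\nu,\tilde\nu)=\sum_{i,j}\frac{p_{ij}}{\pi_j}\int(y^\top e^{A_j\tau}e^{A_it}x)^m\,\mu_i^{s'}(dt)\,\mu_j^s(d\tau)\,\nu_i(dx)\,\tilde\nu_j(dy).
$$

The matrices are symmetric and $p_{ij}/\pi_j=p_{ji}/\pi_i$. The right-hand side is therefore unchanged when $(\nu,s')$ and $(\tilde\nu,s)$ are exchanged, so it also equals $\Lambda(s)\mathcal B_{s'}(\nu,\tilde\nu)$. Consequently,

$$
\frac{\Lambda(s')-\Lambda(s)}{s'-s}=\Lambda(s)\,\frac{(\mathcal B_1-\mathcal B_0)(\nu,\tilde\nu)}{\mathcal B_s(\nu,\tilde\nu)}. \tag{2}
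$$

Take any sequence $s'\to s$ with $s'\ne s$. Along a subsequence, the corresponding eigenmeasures converge weakly. Their limit is an eigenmeasure at $s$, and we use it as $\tilde\nu$ in (2). The right-hand side of (2) then has a nonnegative limit. Thus the lower derivative of $\Lambda$ is nonnegative everywhere, and $\Lambda(0)\le\Lambda(1)<1$. ∎

The next lemma gives a necessary condition. An *excursion* from mode $i$ runs from the end of one visit to $i$ to the start of the next.

**Lemma 13.** *Let $m\ge0$, let $(A,P)$ be $m$-monotone, and let $i$ be a mode with $\lambda_i=0$. Give the other modes finitely supported laws. Let $X$ be the state transition matrix over an excursion from $i$, let $L$ be the number of visits in that excursion, and let $X'$ be an independent copy of $X$. If $E[e^{\eta L}\|X\|^m]<\infty$ for some $\eta>0$, then*

$$
\varphi(t)=E\big[\psi(l_i^\top X'e^{A_it}Xr_i)\big]
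$$

*is convex on $(0,\infty)$.*

**Proof.** Let $\alpha$ be a finitely supported law on $(0,\infty)$. For small $s>0$ and large $T$, set $\mu_i=(1-s)\delta_T+s\alpha$. Call a visit to $i$ long if it lasts $T$, and short otherwise.

The stretches between consecutive long visits are independent and identically distributed, with a law that does not depend on $T$. For one stretch, let $D$ be its duration, $K$ its number of visits, and $Y$ its transition matrix. Put $Z=l_i^\top Yr_i$. The ratio $D/K$ is bounded.

A stretch contains $j$ short visits and $j+1$ independent excursions with probability $(1-s)s^j$. Given $j$, the expectation of $e^{\eta K}Z^m$ is at most $c_0^{\,j+1}$ for a constant $c_0$. Also, $|\log Z|$ is at most a constant times $K$. For small $s$ we therefore have $E[e^{\eta K}Z^m]<\infty$ and

$$
E[\psi(Z)]=(1-s)E[\psi(l_i^\top Xr_i)]+s\int\varphi\,d\alpha+O(s^2). \tag{3}
$$

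We claim that, for each such $s$,

$$
\lim_{T\to\infty}T\gamma_m(\mu)=-\log\psi^{-1}\big(E[\psi(Z)]\big). \tag{4}
$$

Let $\tau_q$ be the end of the $q$th long visit. There is $\epsilon=\epsilon(T)\to0$ such that $e^{-\epsilon}r_il_i^\top\le e^{A_iT}\le e^{\epsilon}r_il_i^\top$. Hence $x(\tau_{q+1})$ lies between the vectors

$$
e^{\pm(q+1)\epsilon}Z_q\cdots Z_1\,(l_i^\top Y_0\mathbf 1)\,r_i,
$$

where $Y_0$ is the transition matrix before the first long visit. For $m=0$, the law of large numbers gives $|(T+E[D])\gamma_0+E[\log Z]|\le\epsilon$. This proves (4) in that case.

Let $m>0$. Given the past at $t_k$, one of $t_{k+1},\dots,t_{k+N}$ ends a long visit with probability bounded away from zero. Over these steps, $e^{gt}\|x(t)\|$ changes by a bounded factor. Thus $S(g)$ is finite exactly when $\sum_qE[e^{mg\tau_q}\|x(\tau_q)\|^m]$ is finite.

Take $g=c/T$ with $c$ fixed and $T$ large. The initial stretch contributes a finite positive factor. Indeed, an excursion enters each other mode within $N$ steps with positive probability, so the moment bound also holds when the stretch starts in that mode. The $q$th term therefore lies between constant multiples of

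$$
\big(e^{m(c\pm\epsilon)}E[e^{mcD/T}Z^m]\big)^q .
$$

By dominated convergence, both bases tend to $e^{mc}E[Z^m]$ as $T\to\infty$. Lemma 10 now gives (4).

If $\alpha\preceq\alpha'$ are finitely supported, then monotonicity and (4) show that $E[\psi(Z)]$ is no larger for $\alpha$ than for $\alpha'$. Letting $s\to0$ in (3) gives $\int\varphi\,d\alpha\le\int\varphi\,d\alpha'$. Taking a unit mass for $\alpha$ and a two-point law for $\alpha'$ proves convexity. ∎

The last lemma is a finite-dimensional variant of a theorem of DePrima and Richard [15].

**Lemma 14.** *Let $Q$ be a linear operator on a Euclidean space. If $\langle v,e^{Qt}v\rangle\ge0$ for all $v$ and all $t>0$, then $Q$ is self-adjoint.*

**Proof.** Applying the hypothesis to the real and imaginary parts of an eigenvector gives $\operatorname{Re}e^{\lambda t}\ge0$ for all $t>0$. So every eigenvalue $\lambda$ is real.

Let $v$ be a unit eigenvector. Shifting $Q$ by a multiple of the identity preserves the hypothesis, so we may assume $Qv=0$. The hypothesis on the vectors $cv+u$ with $c\in\mathbb R$ yields

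$$
(\langle u,v\rangle+\langle v,e^{Qt}u\rangle)^2\le4\langle u,e^{Qt}u\rangle .
$$

If $Qu=v$, the left-hand side is quadratic in $t$ and the right-hand side is affine, which is impossible. If $Qu=\beta u$ with $\beta>0$, letting $t\to\infty$ gives $\langle u,v\rangle=0$. Hence $Q$ is diagonalizable with orthogonal eigenspaces. ∎

We can now prove the theorems.

**Proof of Theorem 6.** Lemma 12 shows that (b) implies (a) for positive integers $m$. Assume (a) for some real $m\ge0$.

For $r>0$, let $A_j(r)$ have the given off-diagonal entries and the diagonal determined by $A_j(r)r=0$. Its Perron eigenvalue is zero. Its left Perron vector $l_j(r)$, normalized by $l_j(r)^\top r=1$, is smooth in $r$.

Fix a mode $i$ and a vector $r>0$. Take vectors $r_j$ with $e^{-\zeta}r\le r_j\le e^{\zeta}r$, and use the matrices $A_j=A_j(r_j)$. Then $e^{-2\zeta}r\le e^{A_jt}r\le e^{2\zeta}r$ for all $t\ge0$, so

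$$
e^{-2\zeta L}r\le Xr\le e^{2\zeta L}r .
$$

The variable $L$ has a geometric tail. For small $\zeta$, Lemma 13 therefore applies, and these bounds provide domination uniformly in the sojourn times.

Let the sojourn times of all modes other than $i$ be deterministic and tend to infinity. Then $Xr_i\to\xi r_J$ and $l_i^\top X'\to\xi'l_{J'}^\top$. Here $J$ is the last mode of the first excursion, and $J'$ is the first mode of the second. The scalars $\xi$ and $\xi'$ are products with one factor $l_k^\top r_j\in[e^{-2\zeta},e^{2\zeta}]$ per visit. Dropping an additive constant if $m=0$, we find that

$$
t\mapsto\sum_{j,k\ne i}a_jb_k\,\psi(l_k^\top e^{A_it}r_j)\quad\text{is convex}, \tag{5}
$$

where $a_j=E[\xi^m;J=j]$ and $b_k=E[(\xi')^m;J'=k]$. As $\zeta\to0$,

$$
a_j\to\Pr\{J=j\}=\pi_jp_{ji}/\pi_i,\qquad b_k\to p_{ik}.
$$

Comparing the limits of (5) at $t=0$ and $t=\infty$ gives

$$
\sum_{j,k\ne i}a_jb_k\big[\psi(l_k^\top r_j)-\psi(l_k^\top r_il_i^\top r_j)\big]\ge0. \tag{6}
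$$

As $\zeta\to0$, both arguments of $\psi$ tend to one. Each bracket is therefore $(\psi'(1)+o(1))\,l_k^\top(I-r_il_i^\top)r_j$. We now make three choices of the vectors $r_j$.

*Step 1: the left Perron vectors coincide.* Take $r_i=r$ and $r_j=r+\epsilon z$ for $j\ne i$. Dividing (6) by $\epsilon>0$ and letting $\epsilon\to0$ gives

$$
\sum_kp_{ik}(l_k(r)-l_i(r))^\top z\ge0
$$

for all $z$. Thus $l_i(r)=\sum_kp_{ik}l_k(r)$ for every $i$. Since $P$ is irreducible, $l_i(r)=l(r)$ does not depend on $i$. Put $\Omega=\operatorname{diag}l(\mathbf 1)$.

*Step 2: $\Omega$ symmetrizes every matrix.* Take $r_i=\mathbf 1$ and $r_j=w=\mathbf 1+\epsilon z$ for $j\ne i$, and write $Q=A_i(\mathbf 1)$. By (5) and Step 1, the function $\psi\circ F$ is convex, where $F(t)=l(w)^\top e^{Qt}w$.

Since $A_i(w)=Q-\operatorname{diag}((Qw)_a/w_a)$ and $l(w)^\top A_i(w)=0$, we have

$$
l(w)^\top Q=\epsilon(Qz)^\top\Omega+O(\epsilon^2).
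$$

Together with $Q\mathbf 1=0$, this gives, for fixed $t$,

$$
F=1+O(\epsilon),\qquad F'=O(\epsilon^2),\qquad F''=\epsilon^2(Qz)^\top\Omega e^{Qt}Qz+O(\epsilon^3).
$$

Hence $v^\top\Omega e^{Qt}v\ge0$ for all $v$ in the range of $Q$. For the inner product defined by $\Omega$, this invariant subspace is the orthogonal complement of $\mathbf 1$. Lemma 14 shows that $Q$ is self-adjoint on it. As $Q\mathbf 1=0$, the matrix $\Omega Q$ is symmetric. This holds for every $i$ with the same $\Omega$.

*Step 3: the chain is reversible.* A common positive diagonal similarity preserves (a), so we may now assume that the matrices are symmetric. Then $l_j=r_j/|r_j|^2$. Take orthonormal vectors $r>0$ and $z$. Set $r_i=r$ and $r_j=r+\epsilon f_jz$ for $j\ne i$, where the numbers $f_j$ are arbitrary. Then

$$
l_k^\top(I-rr^\top)r_j=\epsilon^2f_jf_k/|r_k|^2 .
$$

Dividing (6) by $\epsilon^2$ and letting $\epsilon\to0$ gives

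$$
\Big(\sum_{j\ne i}\frac{\pi_jp_{ji}}{\pi_i}f_j\Big)\Big(\sum_{k\ne i}p_{ik}f_k\Big)\ge0 .
$$

Two linear forms whose product is never negative are linearly dependent. The coefficients of each form sum to one, so the forms are equal. Thus $\pi_jp_{ji}=\pi_ip_{ij}$, which completes the proof of (b). ∎

**Proof of Theorem 7.** Let $E_i=r_il_i^\top$, and let $\beta_i>0$ be the gap between the two eigenvalues of $A_i$. Then $A_i=\lambda_iI-\beta_i(I-E_i)$ and

$$
e^{A_it}=e^{\lambda_it}\big[(1-e^{-\beta_it})E_i+e^{-\beta_it}I\big]. \tag{7}
$$

Put $\kappa=(l_1^\top r_2)(l_2^\top r_1)>0$. A commutator has trace zero, so

$$
\Delta=-\tfrac12\beta_1^2\beta_2^2\operatorname{tr}\big[(E_1E_2-E_2E_1)^2\big]=\beta_1^2\beta_2^2\,\kappa(1-\kappa).
$$

By (7), both flows preserve the cone generated by $r_1,r_2$, and their transposes preserve the cone generated by $l_1,l_2$. For nonzero vectors $x=\xi_1r_1+\xi_2r_2$ and $y=\eta_1l_1+\eta_2l_2$ with nonnegative coefficients, we have

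$$
y^\top e^{A_1t}x=e^{\lambda_1t}(a+be^{-\beta_1t}),\qquad a=y^\top E_1x>0,\quad b=\xi_2\eta_2(1-\kappa). \tag{8}
$$

The second derivative of the logarithm of (8) is $ab\beta_1^2e^{-\beta_1t}/(a+be^{-\beta_1t})^2$, which has the sign of $b$. The same computation applies to $A_2$. Therefore

$$
F_k=(l_1+l_2)^\top e^{A_{\sigma_{k-1}}h_{k-1}}\cdots e^{A_{\sigma_0}h_0}(r_1+r_2)\asymp\|x(t_k)\|
$$

is log-convex in each $h_j$ separately if $\Delta\ge0$, and log-concave if $\Delta\le0$.

Condition on $\sigma_0$, which determines all the modes. Change the laws of $h_0,\dots,h_{k-1}$ from $\mu$ to $\mu'$ one at a time. If $\Delta\ge0$, no change decreases $E[e^{mgt_k}F_k^m]$ or $E[\log F_k]$. Lemma 10 and (1) then give $m$-monotonicity for all $m\ge0$. If $\Delta\le0$, no change increases $E[\log F_k]$. In particular, $\gamma_0(\mu)=\gamma_0(\mu')$ when $\Delta=0$.

For strictness, let $\Delta\ne0$ and, say, $\mu_1\ne\mu_1'$. Choose $h_*>0$ such that both $\mu_2$ and $\mu_2'$ give mass at least $1/2$ to $[h_*,\infty)$. Consider a change at an index $0<j<k-1$ with $\sigma_j=1$. With probability at least $1/4$, both neighboring sojourn times are at least $h_*$. On this event, normalize the vectors on the two sides of $e^{A_1h_j}$ by $\xi_1+\xi_2=\eta_1+\eta_2=1$. Formula (7) gives $\xi_2,\eta_2\ge c$ for a constant $c>0$ independent of $j$ and $k$.

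Since the means agree, the conditional change of $E[\log F_k]$ is

$$
\int\log(a+be^{-\beta_1t})\,(\mu_1'-\mu_1)(dt).
$$

Laws in convex order admit a martingale coupling [13, Section 3.A]. By the strict Jensen inequality, this integral is nonzero and has the sign of $\Delta$. It is continuous in $(\xi_2,\eta_2)\in[c,1]^2$, so it is bounded away from zero. There are $k/2+O(1)$ such indices, and (1) gives the asserted strict sign.

Finally, let $\Delta<0$ and $m\ge0$. Shift both matrices so that $\lambda_1=0$, and take $\mu_2=\delta_1$. By (7) and (8), the function in Lemma 13 for $i=1$ is $\psi(a+be^{-\beta_1t})$ with $b<0$. It lies below its limit, so the pair is not $m$-monotone. ∎

**Proof of Theorem 8.** Under detailed balance, the commutator is similar to a real skew-symmetric matrix. Hence $\Delta\ge0$ when $n=N=2$. Theorem 7 and Lemma 12 thus show that all the stated orders belong to $\mathcal M(n,N)$. It remains to construct counterexamples.

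*A reduction.* Let $B_1,\dots,B_N$ be symmetric Metzler matrices, possibly reducible, with $B_1\mathbf 1=0$. Choose finitely many points $x_a$ on the curves $\{e^{B_jh}\mathbf 1:h>0\}$, $j\ge2$, and positive weights $w_a$. We claim that $m\notin\mathcal M(n,N)$ if

$$
\Phi(t)=\sum_{a,b}w_aw_b\,\psi(x_b^\top e^{B_1t}x_a)
$$

is not convex.

Nonconvexity is witnessed at three values of $t$, so it survives small perturbations. By adding points with small weights, we may assume that each curve carries a point. Normalize the weights to sum to one, and set

$$
A_j=B_j+\epsilon(\mathbf 1\mathbf 1^\top-nI),\qquad\epsilon>0.
$$

These matrices are symmetric and irreducible, with $\lambda_1=0$ and $r_1=l_1=\mathbf 1/\sqrt n$. Let $p_{j1}=1$ for $j\ge2$. Such a chain is reversible, and its excursions from mode 1 have $L=1$. Choose $p_{1j}$ and $\mu_j$ so that the pair $(j,h)$ defining $x_a$ occurs with probability $w_a$. As $\epsilon\to0$, the function in Lemma 13 tends to $\Phi$, up to a positive factor or an additive constant. This proves the claim.

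A counterexample of this form extends to more modes by adding unused curves. It extends to higher dimensions by using $B_1\oplus0$ and $B_j\oplus(-cI)$, $j\ge2$, with $c$ large. It is therefore enough to treat $0\le m<1$ for $(n,N)=(2,3),(3,2)$, and non-integer $m>1$ for $(n,N)=(3,3),(4,2)$. Write

$$
H=\frac12\begin{bmatrix}-1&1\\1&-1\end{bmatrix}.
$$

*The case $(2,3)$ with $0\le m<1$.* Take $B_1=H$, $B_2=\operatorname{diag}(1,0)$, and $B_3=\operatorname{diag}(0,1)$. The points $(3,1)^\top$ and $(1,3)^\top$ with unit weights give

$$
\Phi(t)=2\psi(8+2e^{-t})+2\psi(8-2e^{-t}).
$$

Since $\psi$ is strictly concave, $\Phi$ lies below its limit and is not convex.

In the other three cases, $B_1$ has a two-dimensional kernel, and its largest negative eigenvalue $-\beta$ is simple with an eigenvector $v$. Let $\Pi$ be the orthogonal projection onto the kernel, and let $\vartheta_a$ be the polar angle of $\Pi x_a$ in that plane. The matrix $\Pi=\lim_{t\to\infty}e^{B_1t}$ is nonnegative, so $x_a^\top\Pi x_b>0$. A first-order expansion gives

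$$
\Phi(t)=\Phi(\infty)+ce^{-\beta t}W+o(e^{-\beta t}),\qquad
W=\sum_{a,b}z_az_b\,\big(\cos(\vartheta_a-\vartheta_b)\big)^{m-1},
$$

where $c>0$ and $z_a=w_a|\Pi x_a|^{m-1}v^\top x_a$. By choosing $w_a$, we can make $z_a$ any number with the sign of $v^\top x_a$. It suffices to obtain $W<0$.

*The case $(3,2)$ with $0\le m<1$.* Take

$$
B_1=0\oplus H,\qquad v=(0,1,-1)^\top,\qquad B_2=\begin{bmatrix}1&1\\1&0\end{bmatrix}\oplus\frac32 .
$$

Along the curve $x=e^{B_2h}\mathbf 1$, we have $v^\top x=-h/2+O(h^2)<0$ for small $h$. We have $v^\top x>0$ for large $h$, because $(1+\sqrt5)/2>3/2$. The ratio of the first coordinate to the sum of the other two tends to $1/2$ as $h\to0$, and to $(1+\sqrt5)/2$ as $h\to\infty$. We can thus choose two points with different angles and with $z_1=1$, $z_2=-1$. Then

$$
W=2-2\big(\cos(\vartheta_1-\vartheta_2)\big)^{m-1}<0 .
$$

*Non-integer $m>1$.* Suppose that every angle in some open interval is attained on the curves with both signs of $v^\top x$. We use the argument of [11]. Let $\vartheta_*$ lie in the interval, and let $d=\lceil m\rceil$. For $a=0,\dots,d$, choose

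$$
\vartheta_a=\vartheta_*+\arctan(\epsilon a),\qquad z_a=(-1)^a\binom da(1+\epsilon^2a^2)^{(m-1)/2}.
$$

The $d$th finite difference annihilates polynomials of degree less than $d$. The binomial series therefore gives

$$
W=\sum_{k\ge0}\binom{m-1}{k}\epsilon^{2k}\Big(\sum_{a=0}^d(-1)^a\binom da a^k\Big)^2
=\binom{m-1}{d}(d!)^2\epsilon^{2d}+O(\epsilon^{2d+2}).
$$

Exactly one of the factors $m-1,\dots,m-d$ is negative, and none is zero. So $W<0$ for small $\epsilon$. It remains to provide such an interval.

For $(n,N)=(3,3)$, keep $B_1=0\oplus H$ and $v=(0,1,-1)^\top$. Take $B_2=\operatorname{diag}(0,1,0)$ and $B_3=\operatorname{diag}(0,0,1)$. For $y>1$, the points $(1,y,1)^\top$ and $(1,1,y)^\top$ give opposite signs of $v^\top x$. They have the same angle, which is strictly monotone in $y$.

For $(n,N)=(4,2)$, let $u=(2,-3,1)^\top$ and take

$$
B_1=\Big(\tfrac13\mathbf 1\mathbf 1^\top-I+\tfrac1{28}uu^\top\Big)\oplus0,\qquad B_2=\operatorname{diag}(0,1,2,10/7).
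$$

The matrix $B_1$ is Metzler with eigenvalues $0,0,-1/2,-1$, and $v=(2,-3,1,0)^\top$. On the curve $x=(1,y,y^2,y^{10/7})^\top$ with $y>1$, we have

$$
v^\top x=(y-1)(y-2),\qquad\tan\vartheta=\frac{\sqrt3\,y^{10/7}}{1+y+y^2}.
$$

The function $\log\tan\vartheta$ is strictly concave in $\log y$ and has its maximum at $y=2$. Each angle slightly below the maximum is therefore attained on both sides of $y=2$, and hence with both signs. ∎

**Proof of Corollary 9.** A convex function on $[a_i,b_i]$ lies below its chord, so $\mu\preceq\mu^\star$ for all $\mu\in\mathcal U$. Theorem 6 gives the first assertion.

For $m=1$ and the laws $\mu^\star$, conditioning on the successive modes gives

$$
S(g)=\sum_k\mathbf 1^\top\mathcal A^\star(\theta,g)^k(\pi\otimes\mathbf 1).
$$

This sum is finite exactly when $\rho(\mathcal A^\star(\theta,g))<1$. The spectral radius is positive and continuous. It is strictly increasing in $g$ because every $a_i$ is positive. By Lemma 10, $\gamma_1(\mu^\star)\ge g$ is thus equivalent to $\rho(\mathcal A^\star(\theta,g))\le1$.

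Convexity follows as in [4]. For a large constant $c$, the entries of $A_j(\theta)+cI$ are posynomials or zero. The exponential series then shows that each entry of $\mathcal A^\star(\exp[u],g)$ is log-convex in $(u,g)$ or identically zero. By Kingman's theorem [16], the spectral radius of such a matrix is log-convex. The other constraints are convex because posynomials of $\exp[u]$ are log-convex. ∎

## 4. Numerical example

We first return to the bet-hedging population simulated in [4]. It has two phenotypes and two environments, so each sojourn time law depends only on the current mode. The phenotype switching rates are symmetric, and the antibiotics change only the diagonal entries. The system is therefore in detailed balance for every dose.

Let $f$ and $\tilde f$ be Weibull densities with shapes $k>\tilde k$, truncated at the same $T\le\infty$ and having the same mean. For some $c,\tilde c>0$,

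$$
t\,\frac{d}{dt}\log\frac{f}{\tilde f}=k-\tilde k+\tilde c\,t^{\tilde k}-c\,t^k .
$$

The right-hand side changes sign once on $(0,\infty)$, from positive to negative. Hence $\{f>\tilde f\}$ is an interval. Equality of the masses and the means forces $\tilde f-f$ to have the sign pattern $+,-,+$. Subtracting from a convex function its secant through the two crossing points now shows that $f\preceq\tilde f$.

By Theorem 8, every $\gamma_m$ is nondecreasing in each Weibull shape when the means are fixed. This holds for each dose, and hence after optimization over the doses. It proves the trend observed in [4]. With $T=\infty$, it also shows that a decay rate guaranteed by the Markov model remains valid for all Weibull laws with the same means and shapes at least one.

Without detailed balance, the Markov model can give a false guarantee. Let

$$
A_1=\begin{bmatrix}a-c&b\\b'&-a-c\end{bmatrix},\qquad A_2=RA_1R,\qquad R=\begin{bmatrix}0&1\\1&0\end{bmatrix},
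$$

and let both mean sojourn times be one.

For exponential sojourn times, the first moments in the two modes evolve by the matrix

$$
\begin{bmatrix}A_1-I&I\\I&A_2-I\end{bmatrix}.
$$

Its Perron vector is $(w,Rw)$, where $w$ is the Perron vector of $A_1-I+R$. Thus

$$
\gamma_1=c+1-\sqrt{a^2+(b+1)(b'+1)} .
$$

For deterministic sojourn times, the transition matrix over one period is $(Re^{A_1})^2$. Put $s=\sqrt{a^2+bb'}$. The matrix $e^cRe^{A_1}$ has determinant $-1$ and trace $(b+b')\sinh(s)/s$. Thus

$$
\gamma_1=c-\operatorname{arsinh}\frac{(b+b')\sinh s}{2s}.
$$

The following table evaluates these formulas.

| $(a,b,b',c)$ | Detailed balance | $\gamma_1$, deterministic | $\gamma_1$, exponential |
|---|---|---|---|
| $(4,\,2,\,2,\,3.8)$ | yes | $0.132$ | $-0.200$ |
| $(0,\,4,\,1/4,\,1.6)$ | no, and $\Delta<0$ | $-0.046$ | $0.100$ |

In the first row, variability destabilizes the system, in agreement with Theorem 6. In the second, the Markov model is mean stable, while regular switching with the same means is unstable.

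## 5. Conclusion

This paper compared positive semi-Markov jump linear systems through the variability of their sojourn times. Under Assumption 1, detailed balance is exactly the condition under which extra variability never improves the decay of a positive integer moment, whatever the diagonal entries. It also identifies the worst laws with given means and ranges, and so gives an exact convex formulation of robust design for posynomial parametrizations. For other moments, the guarantee depends on the dimension and the number of modes. We have not determined whether $\mathcal M(3,2)$ contains any non-integer order above one.
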